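# Edge-Cost Clustering in Deterministic Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide $n$ points into $k$ clusters so that the pairs sharing a cluster have the least possible total cost. For $\ell_2^2$, $\ell_1$, $\ell_2$, and every other cost function that embeds isometrically in $\ell_2^2$, we give a deterministic $(1+\varepsilon)$-approximation running in time $k^{O(k/\varepsilon)}n$. The algorithm sees the data only through the costs of pairs, and inspects $(k/\varepsilon)^{O(1)}n$ of them. The complementary cut problem is approximated within $1-\varepsilon$ in time $k^{O(1/\varepsilon)}n$.

Earlier nearly linear schemes for unbounded dimension were randomized, and depended far more steeply on $k$ and $\varepsilon$. Some hypothesis on the costs is necessary: for general metrics a deterministic scheme must inspect $\Omega(n^2)$ pairs.

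The method has three ingredients: (a) A deterministic sample that comes near every heavy ball, at all scales. (b) A short list of points approximating the center of gravity of every cluster. (c) A load-balancing procedure that turns centers into a partition.

**Contents:** 1. Introduction. 2. A deterministic sampling process. 3. The cost function $\ell_2^2$. 4. The costs $\ell_1$, $\ell_2$, and general metrics. 5. Discussion and the sum of squares objective.

# 1 Introduction

Let $T$ be a set of $n$ points, with a symmetric nonnegative cost $\phi_{u,v}$ on each pair and $\phi_{u,u}=0$. Each point has a weight $w_u>0$; the basic case is $w_u=1$. The cost of a cluster $S\subseteq T$ is

$$\phi(S)=\sum_{\{u,v\}\subseteq S}w_uw_v\phi_{u,v}.$$

Given $k\ge2$, we seek a partition $S_1,\dots,S_k$ minimizing $\sum_j\phi(S_j)$, with empty parts allowed. The minimum is denoted $\phi_{\rm opt}$. This is the edge-cost, or min-sum, clustering problem. The *cut* problem is to maximize $\phi(T)-\sum_j\phi(S_j)$. Since a random partition shows $\phi_{\rm opt}\le\phi(T)/k$, minimization is the harder of the two to approximate.

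Schulman [22] treated the costs of *negative type*, meaning those that embed isometrically in $\ell_2^2$. For fixed $k$ and $\varepsilon$, his main algorithm is randomized and approximates the cut within $1-\varepsilon$ in time $n^{O(\log\log n)}$. The time becomes linear for $\ell_2^2$ in dimension $o(\log n/\log\log n)$. That algorithm approximates $\phi_{\rm opt}$ multiplicatively only when $\phi_{\rm opt}/\phi(T)$ is bounded below.

Polynomial time schemes for minimization have been obtained by several authors. Indyk [14] handled metrics with $k=2$. Fernandez de la Vega, Karpinski, Kenyon and Rabani [9] achieved time $n^{O(k/\varepsilon^2)}$ for $\ell_2^2$ and $n^{3k}2^{O(\varepsilon^{-k^2})}$ for metrics. The best published bounds we know are those of Karthik, Lee, Rabani, Schwiegelshohn and Zhou. Both are randomized:

$$n^{1+o(1)}d\cdot2^{O(k^2\varepsilon^{-12}\log^2(k/\varepsilon))}\quad\text{for }\ell_2^2\text{ in }\mathbb R^d\ [16],\qquad n^{1+o(1)}\,2^{2^{O(k\log(k/\varepsilon))}}\quad\text{for metrics }[17].$$

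For inputs of small doubling dimension see also Dallal and Krauthgamer [8].

Our main result (Theorem 10) is a deterministic algorithm which, for every cost of negative type and every $0<\varepsilon\le1$, finds a partition of cost at most $(1+\varepsilon)\phi_{\rm opt}$ in time

$$k^{O(k/\varepsilon)}\,n.$$

It makes $(k/\varepsilon)^{O(1)}n$ *queries*, a query being one evaluation of $\phi_{u,v}$. For $\ell_2^2$, $\ell_1$ or $\ell_2$ in $\mathbb R^d$, these add $(k/\varepsilon)^{O(1)}nd$ to the time. Thus, on the whole class considered in [22], randomness is eliminated and the dependence on $n$ is exactly linear. The exponent $k^2\varepsilon^{-12}\log^2(k/\varepsilon)$ of [16] falls to $\varepsilon^{-1}k\log k$.

If the largest weight is $W$ times the smallest, the factor $n$ in the running time becomes $n+(\log W)^{O(k)}$. This changes nothing for polynomially bounded weights. For the cut problem we get time $k^{O(1/\varepsilon)}n$ with arbitrary weights (Theorem 12).

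We charge unit time for a query, an arithmetic operation on reals, a comparison, a square root, or reading a binary exponent $\lfloor\log_2x\rfloor$. No attempt is made to optimize constants.

A random sample is useful in clustering because it meets every ball that holds a fair share of the data. Our first task is to obtain nearly this property without randomness.

# 2 A deterministic sampling process

A *list* is a finite sequence of points, possibly with repetitions. We shall thin a list by repeatedly halving small blocks of it, in the manner of Chazelle and Matoušek [5]. Halving was applied to kernels by Phillips [19], and Karnin and Liberty [15] gave a greedy choice of signs for a single kernel. We do not know the scale of the clusters, so we must serve all scales at once, still in linear time.

By a *kernel* we mean a function $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ maps to unit vectors of a Hilbert space. Two families will be used.

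(i) For a fixed integer $q\ge1$, the functions $\kappa_s(x,y)=(1+s\|x-y\|^2)^{-q}$, $s\ge0$, on a Euclidean space. They are kernels because Gaussians are [21], and $(1+a)^{-q}=\frac1{(q-1)!}\int_0^\infty z^{q-1}e^{-z}e^{-za}\,dz$.

(ii) The single function $\langle x,y\rangle^2$ on unit vectors, for which $\Phi(x)=x\otimes x$. Here we put $q=1$.

The algorithms of this section use only distances between entries of the list in case (i), and only inner products in case (ii).

**Lemma 1** *For either family, given $x_1,\dots,x_B$ with $B\ge\max\{q,2\}$, one can find in time $B^{O(1)}$ signs $\xi_i=\pm1$ such that $|\sum_i\xi_i\kappa(x_i,y)|\le3000B^{3/4}$ for every $\kappa$ in the family and every $y$.*

**Proof:** Put $z_\kappa=\sum_i\xi_i\Phi(x_i)$. By Cauchy–Schwarz it suffices to bound $\|z_\kappa\|$. Note that $\|z_\kappa\|^2=\sum_{i,j}\xi_i\xi_j\kappa(x_i,x_j)$.

We first select at most $B^4$ *test* kernels. In case (ii) take the only one. In case (i) take $s=0$, and each $s$ at which $(1+s\|x_i-x_j\|^2)^{-1}$ is a multiple of $B^{-2}$ for some $x_i\ne x_j$. If any $s$ is lowered to the largest test value not exceeding it, each $\kappa_s(x_i,x_j)$ changes by at most $q/B^2\le1/B$. So $\|z_\kappa\|^2$ changes by at most $B$.

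Now choose the signs one at a time. Let $z_\kappa$ denote the sum so far, and take the sign giving the smaller value of the potential $\sum_{\text{test }\kappa}(B+\|z_\kappa\|^2)^8$. Adding $\pm v$, where $\|v\|=1$, changes $a=B+\|z_\kappa\|^2$ into $a+1\pm2\langle z_\kappa,v\rangle$, and $|\langle z_\kappa,v\rangle|\le\sqrt a$. By convexity the mean of the two eighth powers is at most

$$\tfrac12\left[(\sqrt a+1)^{16}+(\sqrt a-1)^{16}\right]\le a^8\cosh(16/\sqrt a)\le a^8e^{128/B}.$$

The final potential is therefore at most $e^{128}B^{12}$. Hence $B+\|z_\kappa\|^2\le e^{16}B^{3/2}$ for the test kernels, and $\|z_\kappa\|\le e^8B^{3/4}<3000B^{3/4}$ for all kernels of the family. □

**Lemma 2** *For either family, given a list $P$ of length $N$ and $0<\delta\le1/q$, one can find in time $O(\delta^{-O(1)}N)$ a sublist $Q$ of length $O(\delta^{-4})$ and a number $\alpha>0$ with $\alpha|Q|\le1$, such that for all $\kappa$ and $y$,*

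$$\Big|\frac1N\sum_{x\in P}\kappa(x,y)-\alpha\sum_{x\in Q}\kappa(x,y)\Big|\le\delta.$$

**Proof:** Let $B_0=\lceil(24000/\delta)^4\rceil$, $B_i=(i+1)^8B_0$ and $P_0=P$. As long as $|P_i|\ge B_0$, put $b_i=\min\{B_i,|P_i|\}$ and cut $P_i$ into blocks with lengths in $[b_i,2b_i)$. Sign each block by Lemma 1 and retain its smaller sign class. The retained entries form $P_{i+1}$, so $|P_{i+1}|\le|P_i|/2$.

Let $F_i=2^iN^{-1}\sum_{x\in P_i}\kappa(x,y)$. Within a block, twice the retained sum minus the whole sum equals the signed sum, up to sign. Consequently

$$|F_{i+1}-F_i|\le2^iN^{-1}|P_i|\cdot3000\,b_i^{-1/4}\le3000\left(B_i^{-1/4}+|P_i|^{-1/4}\right).$$

Summing over the steps performed gives at most

$$3000\,B_0^{-1/4}\left(\frac{\pi^2}6+\frac1{1-2^{-1/4}}\right)\le\delta.$$

Take $Q$ to be the last list $P_i$, and $\alpha=2^i/N$. The time is $\sum_i2^{-i}NB_i^{O(1)}=B_0^{O(1)}N$. □

**Theorem 3** *Given a list of $N$ points in a Euclidean space and $0<\gamma\le1/2$, one can deterministically find, in time $\gamma^{-O(1)}N$, a sublist $Q$ of length $\gamma^{-O(1)}$ with the following property. Whenever a closed ball with center $y$ and radius $\rho\ge0$ contains at least $\gamma N$ entries, some point of $Q$ is within $3\rho$ of $y$.*

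**Proof:** Apply Lemma 2 to family (i), with $q=\lceil\log_2(1/\gamma)\rceil$ and $\delta=4^{-q}/2$. Suppose $\rho>0$ and take $s=\rho^{-2}$. The entries in the ball have $\kappa_s(x,y)\ge2^{-q}$, so the mean over the list is at least $4^{-q}$. Thus

$$\alpha\sum_{x\in Q}\kappa_s(x,y)\ge4^{-q}/2\ge8^{-q}.$$

Since $\alpha|Q|\le1$, some $x\in Q$ has $\kappa_s(x,y)\ge8^{-q}$, that is, $\|x-y\|^2\le7\rho^2$. The case $\rho=0$ follows by letting the radius tend to zero, as $Q$ is finite. □

# 3 The cost function $\ell_2^2$

## 3.1 Preliminaries and earlier methods

Throughout this section $\phi_{u,v}=\|u-v\|^2$. For nonempty $S$ let $w_S$ be its weight and $c(S)$ its center of gravity, and let $\sigma_S^2=w_S^{-1}\sum_{u\in S}w_u\|u-c(S)\|^2$. Expanding squares gives, for every point $y$,

$$\phi(S)=w_S^2\sigma_S^2,\qquad w_S\sum_{u\in S}w_u\|u-y\|^2=\phi(S)+w_S^2\|y-c(S)\|^2.\tag{1}$$

If $\sum_u\beta_u=\sum_v\beta'_v=0$, then also

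$$\Big\langle\sum_u\beta_uu,\ \sum_v\beta'_vv\Big\rangle=-\frac12\sum_{u,v}\beta_u\beta'_v\phi_{u,v}.\tag{2}$$

By (2) we can work with affine combinations of the data through queries alone. We never read the coordinates of the input.

Equation (1) suggests finding approximate centers first and assigning the points afterwards. This is the plan of [9, 16], and we follow it too. Lists of candidate centers go back to Matoušek [18] in fixed dimension. Inaba, Katoh and Imai [13] used the fact that an average of $O(1/\varepsilon)$ random points of a cluster approximates its center. The obstacle is that a cluster may hold a tiny part of the weight and still account for much of the cost. In [16] this is overcome by random sampling combined with pruning. We shall instead build one distribution that serves all clusters.

Sections 3.2–3.5 construct the candidates. Fix $0<\eta\le1$ and put $m=\lceil242/\eta\rceil$.

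## 3.2 A coarse set of anchors

For a nonempty set $C\subseteq T$ of *anchors*, let $a_u$ be an anchor nearest to $u$, and put

$$r_u=\|u-a_u\|,\qquad M=\sum_uw_ur_u,\qquad n_u=\lceil nw_ur_u/M\rceil.$$

If $M=0$, put $n_u=0$. Let $P(C)$ be the list containing $n_u$ copies of each $u$. Its length is at most $2n$. The next proposition is a deterministic form of adaptive sampling [2, 1].

**Proposition 4** *In time $k^{O(1)}n$ one can find $C$ with $|C|\le k^{O(1)}$ and $M\le7k\sqrt{\phi_{\rm opt}}$.*

**Proof:** Start with any one anchor. Repeat the following $k$ times, stopping early if $M=0$: apply Theorem 3 to $P(C)$ with $\gamma=1/(7k)$, and add the output to $C$.

Suppose $M>7k\sqrt{\phi_{\rm opt}}$ for the current $C$. Some cluster $S$ of a fixed optimal partition has $\sum_{u\in S}w_ur_u\ge M/k$. Let $\rho$ be the distance from $c(S)$ to $C$. That sum is at most $w_S(\rho+\sigma_S)$, and $w_S\sigma_S\le\sqrt{\phi_{\rm opt}}$. Therefore

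$$w_S\rho>\frac{6M}{7k}>6\sqrt{\phi_{\rm opt}}\ge6w_S\sigma_S.\tag{3}$$

The ball of radius $2\sigma_S$ about $c(S)$ holds weight at least $\frac34w_S$, and its points have $r_u\ge\rho-2\sigma_S\ge\frac23\rho$. They contribute at least $\frac12w_S\rho\ge\frac{3M}{7k}$ to $M$. Hence they occupy at least a $\gamma$ fraction of $P(C)$.

The round therefore adds an anchor within $6\sigma_S$ of $c(S)$, after which (3) can never hold for this cluster again. As $M$ does not increase, failure after $k$ rounds would require $k+1$ distinct clusters. □

Fix this $C$. For nonempty $S\subseteq T$ define the length

$$\tau_S=\frac{M}{7k^2w_S},\qquad\text{so that}\qquad w_S^2\tau_S^2\le\phi_{\rm opt}/k^2.\tag{4}$$

## 3.3 Deterministic dimension reduction

This step keeps the number of queries per point polynomial in $k/\eta$.

**Proposition 5** *In time $(k/\eta)^{O(1)}n$ one can find an affine subspace $V$ of dimension $(k/\eta)^{O(1)}$ whose orthogonal projection $\pi$ satisfies $\|c(S)-\pi c(S)\|\le\tau_S/\sqrt m$ for every nonempty $S\subseteq T$. In the same time one obtains, for all $u\in T$, the coordinates of $\pi u$ in $V$ and the distance $\|u-\pi u\|$.*

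**Proof:** If $M=0$, the affine hull of $C$ contains $T$, and we take it as $V$. Otherwise replace each entry $u$ of $P(C)$ by the unit vector $\theta_u=(u-a_u)/r_u$. Apply Lemma 2 to family (ii) with $\delta=1/(98k^4m)$. Let $V$ be the affine hull of $C$ and the points whose vectors were retained.

A unit vector $y$ perpendicular to $V$ is perpendicular to every retained $\theta_u$. The lemma therefore gives $\sum_uw_ur_u\langle\theta_u,y\rangle^2\le2\delta M$, where terms with $r_u=0$ are omitted. If $c(S)\notin V$, take $y$ in the direction of $c(S)-\pi c(S)$. Since each $a_u$ lies in $V$, Cauchy–Schwarz gives

$$w_S\|c(S)-\pi c(S)\|=\sum_{u\in S}w_ur_u\langle\theta_u,y\rangle\le M\sqrt{2\delta}=w_S\tau_S/\sqrt m.$$

Finally, query every point against the points spanning $V$, and use (2) with Gram–Schmidt orthogonalization. □

From now on the distance from a point of $T$ to any point of $V$ is available without further queries.

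## 3.4 One distribution for all clusters

Points close to an anchor are poorly represented in $P(C)$. Bhattacharya, Jaiswal and Kumar [4] meet a similar difficulty by letting copies of the anchors stand in for such points. That substitution introduces a bias. We cancel most of it by occasionally pushing the point far away from its anchor, and so keep $\eta$ out of the constant $K$ below.

**Proposition 6** *In time $(k/\eta)^{O(1)}n$ one can construct a list $x_1,\dots,x_N$ in $V$, with $N$ a perfect square, and a number $1\le K\le k^{O(1)}$, with the following property. For every nonempty $S\subseteq T$ there is a random index $v$, taking no value with probability above $K/N$, such that $\mu=E\,x_v$ satisfies*

$$\|\mu-c(S)\|\le2\tau_S/\sqrt m,\qquad E\|x_v-\mu\|^2\le(\sigma_S+\tau_S)^2.$$

**Proof:** Let $I$ be the least integer with $4^I\ge m$. For $0\le i<I$ put

$$u^{(i)}=a_u+4^i(u-a_u).$$

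Form a list with $2^{I-i}n_u$ copies of each $u^{(i)}$ and $2^In$ copies of each anchor. Pad it with anchors to a square length $N\le4(4+|C|)2^In$. The points $x_v$ are the projections of its entries on $V$.

Fix $S$ and write $\tau=\tau_S$. Draw $u\in S$ with probability $w_u/w_S$, and then define a point $X$ as follows.

- If $r_u\le2^{-I}\tau$, let $X=a_u$.
- Otherwise let $i\ge0$ be least with $r_u>2^{-i-1}\tau$, so that $i<I$. Let $X=u^{(i)}$ with probability $4^{-i}$, and $X=a_u$ with the remaining probability.

In the first case $\|X-u\|\le\tau/\sqrt m$. In the second, $X$ has conditional mean $u$ and variance $(4^i-1)r_u^2$. This variance is zero for $i=0$, and is at most $\tau^2$ for $i\ge1$ by the minimality of $i$. Hence

$$\|EX-c(S)\|\le\tau/\sqrt m,\qquad E\|X-c(S)\|^2\le(\sigma_S+\tau)^2.$$

Projection is affine and does not increase distances. Together with Proposition 5, this gives both stated bounds for $\pi X$.

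The outcome labelled $u^{(i)}$, if it can occur, has probability

$$\frac{w_u}{w_S}4^{-i}\le\frac{w_u}{w_S}\,2^{-i}\,\frac{2r_u}\tau=14k^2\,2^{-i}\,\frac{w_ur_u}M\le14k^2\,2^{-i}\,\frac{n_u}n.$$

Spread the probability of each outcome evenly over its copies. Then no position, including those of the anchors, receives more than $14k^2/(2^In)$. So $K=56k^2(4+|C|)$ suffices. □

## 3.5 Candidate centers

There are too many averages of $m$ entries to write down. We generate a linear number of them from walks on an expander, and then thin them by Theorem 3. Expanders are a standard means of sampling [12], and were used in [3] to estimate average Euclidean distances.

For every square $N$ there is an explicit 8-regular multigraph on $N$ vertices whose random walk matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in absolute value ([11]; see [12], Theorem 8.2). Take a power of it, with walk matrix $A$ and degree $\Delta=k^{O(1)}$, for which this bound becomes $\lambda\le1/(10\sqrt K)$.

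For each of the $N\Delta^{m-1}$ walks $v_1,\dots,v_m$, let $Z$ be the list of all $m\Delta$ neighbors of its vertices. For each multiset of $m$ positions of $Z$, record the average of the corresponding points $x_v$. The number of averages per walk is

$$J=\binom{m\Delta+m-1}m\le(e(\Delta+1))^m=k^{O(m)}.$$

Apply Theorem 3, with $\gamma=1/(2J)$, to the list of all recorded averages. Call the output $Y$. It has size $k^{O(m)}$ and is found in time $k^{O(m)}n$.

To analyze $Y$, fix $S$ and take the distribution and the mean $\mu$ of Proposition 6. Let $f(v)$ be $N$ times the probability of $v$, and put

$$\nu=\sigma_S+\tau_S,\qquad g(v)=f(v)(x_v-\mu),\qquad g'(v)=f(v)\|x_v-\mu\|^2.$$

For a scalar or vector function $h$ on the vertices, let $\|h\|^2$ denote its mean square. Let $\bar h$ be its average over $Z$ for a uniformly random walk, so $\bar h=\frac1m\sum_i(Ah)(v_i)$. If $h$ has mean zero, then

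$$E\|\bar h\|^2=\frac1{m^2}\sum_{i,j}\langle Ah,A^{|i-j|}Ah\rangle\le\frac{\lambda^2}m\cdot\frac{1+\lambda}{1-\lambda}\,\|h\|^2\le\frac{\|h\|^2}{50Km}.$$

Both $f-1$ and $g$ have mean zero, with $\|f-1\|^2\le K$ and $\|g\|^2\le K\nu^2$. Also $E\bar g'\le\nu^2$. By Markov's inequality the three conditions

$$\bar f\ge\tfrac12,\qquad\|\bar g\|\le\frac\nu{2\sqrt m},\qquad\bar g'\le4\nu^2$$

fail with probabilities at most $4/50$, $4/50$ and $1/4$. So at least half of the walks satisfy all three.

Take such a walk, and draw a position of $Z$ with probability proportional to $f$. The resulting point has mean within $\nu/\sqrt m$ of $\mu$, and second moment about $\mu$ at most $8\nu^2$. The average of $m$ independent draws thus has expected squared distance at most $9\nu^2/m$ from $\mu$. Hence one of the $J$ averages recorded for this walk is within $3\nu/\sqrt m$ of $\mu$.

It follows that the ball of this radius about $\mu$ contains at least a $1/(2J)$ fraction of the recorded averages. By Theorem 3, some $y\in Y$ is within $9\nu/\sqrt m$ of $\mu$, and so within $11\nu/\sqrt m$ of $c(S)$. Using $\nu^2\le2\sigma_S^2+2\tau_S^2$ with (1) and (4), we arrive at:

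**Theorem 7** *In deterministic time $k^{O(1/\eta)}n$, with $(k/\eta)^{O(1)}n$ queries, one can find a set $Y\subset V$ of size $k^{O(1/\eta)}$ such that for every nonempty $S\subseteq T$ some $y\in Y$ satisfies*

$$w_S^2\|y-c(S)\|^2\le\eta\left(\phi(S)+\phi_{\rm opt}/k^2\right).$$ □

Fix an optimal partition $S_1,\dots,S_k$, and choose such a point $y_j$ for each cluster (any point of $Y$ for an empty one). Call $(y_1,\dots,y_k)$ the *correct tuple*. Put $\Psi_j=w_{S_j}\sum_{u\in S_j}w_u\|u-y_j\|^2$. By (1),

$$\Psi:=\sum_j\Psi_j\le(1+2\eta)\phi_{\rm opt}.\tag{5}$$

## 3.6 From centers to a partition

A *fractional partition* is an array $x_{uj}\ge0$ with $\sum_jx_{uj}=w_u$. Its cost is $\phi(x)=\sum_j\sum_{\{u,v\}}x_{uj}x_{vj}\phi_{u,v}$. Given centers $y_j$ and *scales* $t_j>0$, define prices and loads by

$$p_{uj}=\frac12\Big(t_j+\frac{\|u-y_j\|^2}{t_j}\Big),\qquad L_j(x)=\sum_ux_{uj}p_{uj}.$$

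Equation (1) holds for fractional clusters too. With the inequality of arithmetic and geometric means it gives

$$\phi(x)\le\sum_jL_j(x)^2=\|L(x)\|^2.\tag{6}$$

In the other direction, for a cluster $S_j$ with center $y_j$,

$$L_j\le t_jw_{S_j}\quad\text{whenever}\quad t_j^2\,w_{S_j}\ge\sum_{u\in S_j}w_u\|u-y_j\|^2.\tag{7}$$

So for well-chosen scales little is lost by minimizing the convex function $\|L(x)\|$. We do this by a Frank–Wolfe iteration [10].

**Lemma 8** *Let the prices be any numbers in $(0,\infty]$, with at least one finite price for each point, and let $0<\zeta\le1$. In time $(k/\zeta)^{O(1)}n$ one can find a fractional partition minimizing $\|L(x)\|$ within a factor $1+\zeta$.*

**Proof:** Let $L^*$ be the minimum norm, $\beta=\zeta/(2k)$ and $p_u=\min_jp_{uj}$. The loads of a minimizer sum to at most $kL^*$, so $\sum_uw_up_u\le kL^*$.

Call $x$ *admissible* if it uses only pairs with $p_{uj}\le p_u/\beta$. Every admissible $x$ has $\|L(x)\|\le D:=kL^*/\beta$. In a minimizer, move the weight on all other pairs to the cheapest clusters of the points concerned. This adds total load at most $\beta kL^*$. Hence some admissible load vector has norm $L^\circ\le(1+\zeta/2)L^*$.

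Put $z_0=0$. Given $z_s$, choose an admissible $x^{s+1}$ minimizing $\langle z_s,L(x)\rangle$, which is done separately for each point. Put $z_{s+1}=z_s+L(x^{s+1})$. Then

$$\|z_{s+1}\|^2\le\|z_s\|^2+2L^\circ\|z_s\|+D^2,$$

and by induction $\|z_s\|\le sL^\circ+\sqrt s\,D$. For $s=\lceil\beta^{-4}\rceil$, the average of $x^1,\dots,x^s$ has load vector $z_s/s$. Its norm is at most $L^\circ+\beta^2D\le(1+\zeta)L^*$. □

The rounding combines a familiar argument from scheduling [20] with the observation in [22] that splitting a point never helps.

**Lemma 9** *Given centers in $V$, scales, and a fractional partition $x$, one can find a partition of cost at most $\|L(x)\|^2$. Once the prices are known, this takes time $k^{O(1)}n$ and at most $kn$ queries.*

**Proof:** Suppose $k+1$ points are split. For each, choose two clusters in which it has positive weight. Transferring weight between them changes $L$ in some direction of $\mathbb R^k$, and these $k+1$ directions are linearly dependent. Make the transfers according to a dependency until an entry of $x$ vanishes. This preserves $L(x)$ and creates no new positive entry. After at most $kn$ such steps, at most $k$ points are split, and (6) still applies.

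Since $\phi_{u,u}=0$, the cost $\phi(x)$ is affine in the row of $u$ when the other rows are fixed. So each split point in turn can be placed wholly in its best cluster without increasing the cost. Finding that cluster takes $n$ queries. □

## 3.7 Approximation algorithm for minimization

It remains to choose the scales. Trying all of them on the full data would cost a power of $\log n$ per point. We therefore first merge points with similar distances to the centers; bucketing is used for a like purpose in [16]. Normalize the least weight to 1, so that $w_T\le nW$, and set $\eta=\varepsilon/14$.

1. Compute the set $Y$ of Theorem 7.

2. For each $(y_1,\dots,y_k)\in Y^k$ do the following.

   2A. Compute $D_{uj}=\|u-y_j\|^2$ and $b=\max_u\min_jD_{uj}$. If $b=0$, output the nearest-center partition, which costs nothing, and stop.

   2B. Let $G$ consist of the numbers $\eta bw_T^{-2}(1+\eta)^i$, $i=0,1,\dots$, up to the first that exceeds $3w_T^2b$. Round each $D_{uj}$ up to the nearest $\tilde D_{uj}\in G\cup\{\infty\}$. Merge points with the same vector $(\tilde D_{uj})_j$, adding their weights.

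   2C. For every choice of $t_1^2,\dots,t_k^2\in G$, apply Lemma 8 to the merged points, with $\zeta=\eta$ and prices $\frac12(t_j+\tilde D_{uj}/t_j)$.

3. Take the solution of least norm found in step 2. Divide each original point in the same proportions as its merged point, and apply Lemma 9.

The rounded prices are at least the true ones. Hence the output costs at most the least squared norm found in step 2.

To bound that norm, consider the correct tuple. All weights are at least 1, so $D_{uj}\le\Psi$ for $u\in S_j$, and in particular $b\le\Psi$. The nearest-center partition shows that $\phi_{\rm opt}\le w_T^2b$, so $\Psi\le3w_T^2b$ by (5). The optimal partition therefore uses only finite values $\tilde D_{uj}$. Defining $\tilde\Psi_j$ like $\Psi_j$ but with these values, we have

$$\sum_j\tilde\Psi_j\le(1+\eta)\Psi+\eta b\le(1+2\eta)\Psi.$$

For nonempty $S_j$, the number $\tilde\Psi_j/w_{S_j}^2$ is an average of elements of $G$. Let $t_j^2$ be this number rounded up to $G$. The calculation in (7) gives $L_j^2\le(1+\eta)\tilde\Psi_j$. The optimal partition induces a fractional partition of the merged points with these same loads. So step 2C finds a squared norm at most

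$$(1+\eta)^3(1+2\eta)^2\phi_{\rm opt}\le e^{\varepsilon/2}\phi_{\rm opt}\le(1+\varepsilon)\phi_{\rm opt}.$$

As for the running time, there are $k^{O(k/\varepsilon)}$ tuples, and $|G|=O(\eta^{-1}\log(2nW/\eta))$. Each rounding takes time $O(1/\eta)$, using the binary exponent and a table. There are at most $(|G|+1)^k$ merged points. One tuple thus takes time $(k/\eta)^{O(1)}(n+|G|^{O(k)})$, and the inequality $(\ln n)^p\le p!\,n$ absorbs the powers of $\log n$. Queries are made only in steps 1 and 3. This proves:

**Theorem 10** *Let $\phi=\ell_2^2$ in any dimension, accessed through queries, and let $k\ge2$ and $0<\varepsilon\le1$. The deterministic algorithm above outputs a $k$-partition of cost at most $(1+\varepsilon)\phi_{\rm opt}$. It makes $(k/\varepsilon)^{O(1)}n$ queries and runs in time*

$$k^{O(k/\varepsilon)}\left(n+(\log W)^{O(k)}\right).$$

*For equal or polynomially bounded weights the time is $k^{O(k/\varepsilon)}n$.* □

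**Note 11** For wholly unrestricted weights, time $k^{O(k/\varepsilon)}n^{O(k)}$ also suffices. Omit the merging and use $\tilde D_{uj}=\max\{D_{uj},\eta bw_T^{-2}\}$. The desired value $\tilde\Psi_j/w_{S_j}^2$ of $t_j^2$ is a ratio of two sums of at most $n$ terms. It is therefore within a factor $n$ of some $w_u\tilde D_{uj}/w_v$, and $O(\eta^{-1}n^2\log n)$ trials per scale are enough.

## 3.8 Approximation algorithm for the cut

For the cut, the scales can be confined to a short range, and the weights drop out of the running time.

**Theorem 12** *For $\phi=\ell_2^2$ and arbitrary positive weights, a $k$-partition whose cut is at least $1-\varepsilon$ times the maximum can be found deterministically in time $\min\{k,2/\varepsilon\}^{O(1/\varepsilon)}n$, with $(2/\varepsilon)^{O(1)}n$ queries.*

**Proof:** The maximum cut is at least $\phi(T)/2$, so an additive error $\varepsilon\phi(T)/2$ is acceptable. If $k>\lceil4/\varepsilon\rceil$, replace $k$ by $\lceil4/\varepsilon\rceil$. This raises $\phi_{\rm opt}$ by at most $\varepsilon\phi(T)/4$. We may thus assume $k\le5/\varepsilon$ and aim for error $\varepsilon\phi(T)/4$.

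Compute $Y$ with $\eta=k\varepsilon/40$. By (5) and $\phi_{\rm opt}\le\phi(T)/k$,

$$\Psi\le\phi_{\rm opt}+\varepsilon\phi(T)/20\le\phi(T).$$

Let $y_0\in Y$ minimize $\sum_uw_u\|u-y\|^2$, and write the minimum as $w_T\sigma^2$. Theorem 7 with $S=T$ gives $\phi(T)\le w_T^2\sigma^2\le2\phi(T)$. If $\sigma=0$, every partition is optimal.

Otherwise put $\beta=\varepsilon^2/(10^4k)$. Allow the scales $\beta\sigma(1+\beta)^i$, $i\ge0$, up to the first exceeding $\sigma/\beta$. Run Lemma 8, with $\zeta=\varepsilon/100$, for every choice of centers in $Y$ and allowed scales. Round the best result by Lemma 9.

Consider an optimal cluster $S_j$.

- If $w_{S_j}\ge\beta w_T$, then $\sqrt{\Psi_j}/w_{S_j}\le\sigma/\beta$. Round this number up to an allowed scale and use the correct center. By (7), $L_j\le(1+\beta)\sqrt{\Psi_j}+\beta\sigma w_T$.
- If $w_{S_j}<\beta w_T$, use the center $y_0$ and a scale in $[\sigma/\sqrt\beta,\,2\sigma/\sqrt\beta]$. Then $L_j\le\frac32\sqrt\beta\,\sigma w_T$.

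In both cases $L_j\le\sqrt{\Psi_j}+3\sqrt{\beta\phi(T)}$. The norm found is therefore at most

$$(1+\zeta)\left(\sqrt\Psi+0.03\,\varepsilon\sqrt{\phi(T)}\right)\le\sqrt\Psi+0.05\,\varepsilon\sqrt{\phi(T)},$$

whose square is at most $\phi_{\rm opt}+\varepsilon\phi(T)/4$.

There are $k^{O(k/\eta)}=k^{O(1/\varepsilon)}$ choices of centers and $(5/\varepsilon)^{O(k)}$ choices of scales. The latter is also $k^{O(1/\varepsilon)}$, because $2\le k\le5/\varepsilon$ implies $k\log(5/\varepsilon)=O(\varepsilon^{-1}\log k)$. □

# 4 The costs $\ell_1$, $\ell_2$, and general metrics

In [22], other costs are handled by computing an embedding into $\ell_2^2$. Our algorithms use only the values $\phi_{u,v}$, so it is enough that an embedding exists. By Schoenberg's theorem [21], one exists for $\phi_{u,v}=\|u-v\|_p^a$ whenever $0<a\le p\le2$.

**Corollary 13** *Theorems 10 and 12 hold for every cost of negative type. In particular, for $n$ points of equal weight in $\mathbb R^d$ with cost $\ell_2^2$, $\ell_1$ or $\ell_2$, a $(1+\varepsilon)$-approximate minimum $k$-partition can be found deterministically in time*

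$$(k/\varepsilon)^{O(1)}nd+k^{O(k/\varepsilon)}n.$$ □

The triangle inequality cannot take the place of negative type. This follows from a simple adversary argument, of the kind used for $k$-median in [7].

**Proposition 14** *A deterministic algorithm that makes $o(n^2)$ queries has approximation ratio at least $3/2-o(1)$ for the minimization problem on metrics, already for $k=2$ and unit weights.*

**Proof:** Answer 1 to every query. Suppose the algorithm outputs $(S,\bar S)$ after $h$ queries. Choose a partition $(R,\bar R)$ that divides each of $S$, $\bar S$ and $T$ as evenly as possible. Give cost 2 to the unqueried pairs separated by $R$, and cost 1 to all other pairs. This is a metric consistent with the answers.

The partition $(R,\bar R)$ costs at most $n^2/4$. A part of the output of size $s$ costs at least $\binom s2+\lfloor s^2/4\rfloor\ge\frac34s^2-s$, less the number of queries inside it. So the output costs at least $\frac38n^2-n-h$. □

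# 5 Discussion and the sum of squares objective

The $k$-means objective $\sum_j\psi(S_j)$, where $\psi(S)=\phi(S)/w_S=w_S\sigma_S^2$, is also discussed in [22]. Cohen-Addad, Saulpic and Schwiegelshohn [6] gave a deterministic scheme for it with running time $2^{k^2/\varepsilon^{O(1)}}{\rm poly}(nd)$. Our construction adapts to this objective.

**Proposition 15** *For any cost of negative type and any positive weights, $\sum_j\psi(S_j)$ can be minimized within $1+\varepsilon$ deterministically in time $(k\log_2(2/\varepsilon))^{O(k/\varepsilon)}n$.*

**Proof:** Take $\eta=\varepsilon/2$. Skip Section 3.3 and compute all distances by (2). Redefine $M=\sum_uw_ur_u^2$ and $n_u=\lceil nw_ur_u^2/M\rceil$.

In Proposition 4, suppose $M>37k\psi_{\rm opt}$. Some optimal cluster has $w_S(\rho^2+\sigma_S^2)\ge M/k$, whence $w_S\rho^2>\frac{36M}{37k}>36w_S\sigma_S^2$. The ball of radius $2\sigma_S$ contributes at least $\frac13w_S\rho^2$ to $M$. It therefore occupies at least a $1/(7k)$ fraction of the list. As before, $k$ rounds give $M\le37k\psi_{\rm opt}$.

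In Proposition 6 put $\tau_S^2=M/(37k^2w_S)$. The outcome $u^{(i)}$ now has probability at most $4w_ur_u^2/(w_S\tau_S^2)\le148k^2n_u/n$. List $n_u$ copies of each $u^{(i)}$ and $n$ copies of each anchor, and pad to a square length. The proposition then holds with $K=k^{O(1)}I$.

Section 3.5 now yields $K^{O(m)}$ candidates. For each nonempty $S$, one of them satisfies $w_S\|y-c(S)\|^2\le\eta(\psi(S)+\psi_{\rm opt}/k)$. Try every $k$-tuple, assign the points to their nearest centers, and keep the tuple with the least weighted sum of squared distances. □

Three questions remain. We do not know whether the factor $k^{O(k/\varepsilon)}$ is best possible. It multiplies $n$ in our bound, although the number of queries per point is polynomial, and a deterministic running time of $(k/\varepsilon)^{O(1)}n+k^{O(k/\varepsilon)}$ would be preferable. Finally, the weight ratio $W$ enters only through the choice of scales in Section 3.7, and it may be possible to remove it while keeping the time linear.
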